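# Reverse Poor–Verdú Bounds and the Reliability Function of Finite-Input Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the tilted Poor–Verdú lower bound of Chen and Alajaji for multihypothesis testing. Its event is enlarged by a pairwise-error correction, and its multiplicative factor is replaced by the best possible one. In channel coding, the corrected bound has a matching achievability bound with no additive term. This gives a multi-letter information-spectrum formula, valid at all but countably many rates, for the reliability function of every finite-input channel, with arbitrary memory and output alphabet.

For finite-input memoryless channels, we show that the uncorrected bound with a finite tilting parameter $\theta$ gives the reliability function up to an explicit single-letter rate shift. The shift vanishes for large $\theta$ unless two different, overlapping transition laws are proportional on their common support. On the subchannel formed by such a pair, the bound is loose at low rates for every $\theta$. Examples show that the resulting threshold on $\theta$ cannot be lowered by any fixed amount for all channels.

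**Index Terms.** Hypothesis testing, Poor–Verdú bound, tilted distributions, information spectrum, expurgation, channel reliability function.

## I. Introduction

Let $P_e$ be the least probability of error in guessing a discrete random variable $X$ from an observation $Y$. Chen and Alajaji [6, Thm. 1] proved that, for $\alpha\in[0,1]$ and $\theta\ge1$,
$$P_e\ge(1-\alpha)\Pr\big[P^{(\theta)}_{X|Y}(X|Y)\le\alpha\big],\qquad P^{(\theta)}_{X|Y}(x|y)\triangleq\frac{P_{X|Y}(x|y)^\theta}{\sum_{x'}P_{X|Y}(x'|y)^\theta}.\tag{1}$$
The case $\theta=1$ is due to Poor and Verdú [11]. From (1) one obtains upper bounds $E^{(\theta)}_{\rm PV}(R)$ on the reliability function $E^*(R)$ of a channel. A further bound $\bar E_{\rm PV}(R)$ results from letting $\theta\to\infty$ at each blocklength.

Poor and Verdú conjectured that their bound on $E^*$ is always tight. This fails for the binary erasure channel (BEC) [1]. On the positive side, $\bar E_{\rm PV}=E^*$ whenever decoder ties have probability zero for every codebook [6, Thm. 4 and Cor. 1]. That hypothesis covers the finite-input Gaussian channel but no noisy discrete memoryless channel (DMC), and the result says nothing about finite $\theta$.

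Later work treated the limit $\theta\to\infty$ on the binary symmetric channel (BSC), where it approximates the error probability of each code within a factor linear in the blocklength [3]–[5]. Exact expressions for the error probability of a given code appear in [8] and [16]. When those expressions are optimized over all input distributions they become the minimax converse, whose exponent on a DMC is the sphere-packing exponent [10]. Observation 2 discusses the relation with [10].

We first strengthen (1) in Theorem 1. We then prove *reverse* inequalities, which turn any input distribution with a small information-spectrum tail into a code whose error probability is almost as small. For finite input alphabets and arbitrary output alphabets, the consequences are as follows.

1. For every channel, with or without memory, the corrected bound gives $E^*(R)$ at all but countably many rates, for each $\theta\ge1$ (Theorem 2).
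2. For every memoryless channel, the uncorrected bound $E^{(\theta)}_{\rm PV}(R)$ lies between $E^*(R)$ and the left limit of $E^*$ at $R-\kappa_\theta$, for $R>\kappa_\theta$. Here $\kappa_\theta$ is a single-letter quantity (Theorem 3).
3. The shift $\kappa_\theta$ is zero for large finite $\theta$ exactly when no two inputs form an erasure channel (Proposition 1). If two inputs do, no tilt is tight at low rates on that subchannel (Theorem 4).
4. For each $\theta_*>1$ and $\eta>0$, there is a DMC with finite $E^*$ on which $E^{(\theta)}_{\rm PV}$ is infinite at low rates for $\theta<\theta_*$ and exact at all rates for $\theta\ge\theta_*+\eta$ (Theorem 5).

Section II proves the corrected bound, and Section III illustrates it. Section IV contains the coding results, and Section V concludes. Logarithms are natural.

## II. A Corrected Error Lower Bound for Multihypothesis Testing

Let $X$ take finitely or countably many values $x_1,x_2,\ldots$, each with positive probability, and let $Y$ be arbitrary. Given $y$, rank the hypotheses by decreasing posterior probability, breaking ties in favor of the smaller index. The first one, $e(y)$, is a maximum-a-posteriori estimate. Put
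$$\mathcal F_{x,x'}\triangleq\{y: x'\text{ is ranked no lower than }x\},\qquad \mu(x,x')\triangleq P_{Y|X}(\mathcal F_{x,x'}|x).$$
Thus $\mu(x,x)=1$, and $\mu(x,x')$ is a pairwise error probability when $x'\ne x$. For $P_{X|Y}(x|y)>0$, define
$$L^{(\theta)}(x,x';y)\triangleq\max\left\{\left(\frac{P_{X|Y}(x'|y)}{P_{X|Y}(x|y)}\right)^{\theta},\ \frac{\mathbf 1(y\in\mathcal F_{x,x'})}{\mu(x,x')}\right\},\qquad \hat P^{(\theta)}(x|y)\triangleq\frac1{\sum_{x'}L^{(\theta)}(x,x';y)}.$$
The second entry of the maximum is read as $0$ when $\mu(x,x')=0$. Clearly $\hat P^{(\theta)}\le P^{(\theta)}_{X|Y}$. Finally, let
$$g_\theta(t)\triangleq\lfloor t\rfloor+(t-\lfloor t\rfloor)^{1/\theta},\qquad c_\theta(\alpha)\triangleq1-\frac1{g_\theta(1/\alpha)}.$$

**Theorem 1.** For all $\alpha\in(0,1]$ and $\theta\ge1$,
$$P_e\ge c_\theta(\alpha)\Pr\big[\hat P^{(\theta)}(X|Y)\le\alpha\big].\tag{2}$$
For each such $\alpha$ and $\theta$, some joint distribution attains equality.

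*Note:* Since $g_\theta(t)\ge t$, we have $c_\theta(\alpha)\ge1-\alpha$. Each factor in (2) is therefore at least its counterpart in (1).

*Proof.* We first show that any numbers $u_x\in[0,1]$ with finite sum satisfy
$$\sum_x u_x^{1/\theta}\ge g_\theta\Big(\sum_xu_x\Big).\tag{3}$$
For a finite family, move two entries lying in $(0,1)$ apart, keeping their sum fixed, until one reaches $0$ or $1$. By concavity, the left side does not increase. Repeating this leaves at most one entry in $(0,1)$, and then (3) is an equality. The countable case follows by continuity of $g_\theta$.

Fix $y$ and put $p=P_{X|Y}(e(y)|y)$. It suffices to prove
$$1-p\ge c_\theta(\alpha)\Pr[\hat P^{(\theta)}(X|y)\le\alpha\mid Y=y].$$
If $\hat P^{(\theta)}(e(y)|y)>\alpha$, the conditional probability is at most $1-p$, and we are done.

Suppose instead that $\hat P^{(\theta)}(e(y)|y)\le\alpha$. Nothing outranks $e(y)$, so $\hat P^{(\theta)}(e(y)|y)=P^{(\theta)}_{X|Y}(e(y)|y)$. Hence the numbers $u_x=(P_{X|Y}(x|y)/p)^\theta$ sum to at least $1/\alpha$. By (3) and the monotonicity of $g_\theta$, we get $1/p\ge g_\theta(1/\alpha)$. This says that $1-p\ge c_\theta(\alpha)$.

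For equality, take $Y$ constant and $P_X$ proportional to $(1,\ldots,1,f^{1/\theta})$, with $\lfloor1/\alpha\rfloor$ ones and $f=1/\alpha-\lfloor1/\alpha\rfloor$. The last entry is omitted if $f=0$. ∎

Extremal distributions of this shape are familiar from bounds relating entropy and error probability; see [12].

## III. An Example for the Corrected Bound

Send one of $M$ distinct equiprobable codewords, of minimum distance $d$, over a BEC with erasure probability $p\in(0,1)$. The posterior is uniform over the codewords compatible with the output. Tilting therefore has no effect, and the right side of (1) is zero for all $\alpha<1/M$.

On the other hand, $\mu(x,x')\le p^d$ for $x'\neq x$. So $X\ne e(Y)$ almost surely implies $\hat P^{(\theta)}(X|Y)\le p^d$. At $\alpha=p^d$, the right side of (2) is thus at least $(1-p^d)P_e$. The corrected bound detects errors caused by ties even at exponentially small thresholds, which are the ones relevant to the reliability function.

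## IV. Channel Reliability Function

### A. Preliminaries

The input alphabet $\mathcal X$ is finite, the output alphabet $\mathcal Y$ is arbitrary, and all rates lie in $(0,\log|\mathcal X|)$. At blocklength $n$, we write $x\in\mathcal X^n$ and $y\in\mathcal Y^n$ for words. The output law $W_x$ has density $w_x$ with respect to a common $\sigma$-finite measure.

An $(n,M)$ code $\mathcal C$ is a list of $M$ words. Its average error probability under maximum-likelihood decoding is
$$P_e(\mathcal C)=1-\frac1M\int\max_{x\in\mathcal C}w_x.\tag{4}$$

**Definition 1 ([11], [6]).** The reliability function $E^*(R)$ is the supremum of $\liminf_n-\frac1n\log P_e(\mathcal C_n)$ over sequences of $(n,M_n)$ codes with $\liminf_n\frac1n\log M_n>R$.

The function $E^*$ is non-increasing, so it equals its left limit $E^*(R^-)$ outside a countable set. By (4), deleting repeated codewords does not increase the error probability and leaves at least $M(1-P_e(\mathcal C))$ words. Codes with distinct words therefore suffice in Definition 1.

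From now on, $\mathcal F_{x,x'}$, $\mu$ and $L^{(\theta)}$ are those of Section II for equiprobable words. Words are ranked by likelihood, with ties broken lexicographically, and the posterior ratio is $w_{x'}(y)/w_x(y)$.

**Definition 2.** For an input distribution $P$ on $\mathcal X^n$, and for $P(x)w_x(y)>0$, let
$$j^{(\theta)}(x;y)\triangleq-\log\sum_{x'}P(x')\Big(\frac{w_{x'}(y)}{w_x(y)}\Big)^{\theta},\qquad \hat\jmath^{(\theta)}(x;y)\triangleq-\log\sum_{x'}P(x')L^{(\theta)}(x,x';y).$$

The first quantity is the tilted information density of [6], and $\hat\jmath^{(\theta)}\le j^{(\theta)}$. Probabilities involving them refer to the joint law $P(x)W_x(dy)$.

Let $\mathcal Q(R)$ consist of the input sequences $\mathbf X$ whose $n$th term is uniform on a set of size $M_n$, with $\liminf_n\frac1n\log M_n>R$. As in [6],
$$E^{(\theta)}_{\rm PV}(R)\triangleq\sup_{\mathbf X\in\mathcal Q(R)}\liminf_{n\to\infty}-\frac1n\log\Pr[j^{(\theta)}\le nR].\tag{5}$$
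Inserting $\lim_{\theta\to\infty}$ after the limit inferior defines $\bar E_{\rm PV}(R)$. Replacing $j^{(\theta)}$ by $\hat\jmath^{(\theta)}$ in (5) defines $\hat E^{(\theta)}(R)$.

If $P$ is uniform on a code with $M$ distinct words, then $\hat P^{(\theta)}=e^{\hat\jmath^{(\theta)}}/M$. Theorem 1 gives
$$P_e(\mathcal C)\ge(1-\alpha)\Pr[\hat\jmath^{(\theta)}\le\log(\alpha M)]\ge(1-\alpha)\Pr[j^{(\theta)}\le\log(\alpha M)].\tag{6}$$
Taking $\alpha=1/2$ yields
$$E^*\le\hat E^{(\theta)}\le E^{(\theta)}_{\rm PV},\qquad E^*\le\bar E_{\rm PV}.\tag{7}$$

Both reverse inequalities use the following lemma, proved in Appendix A. It combines Shannon's threshold argument [13] with expurgation in the manner of Gallager [9].

**Lemma 1.** Let $X,X'$ be independent with law $P$, let $M\ge1$ be an integer, and let $0<\alpha<1/8$. Given measurable sets $\mathcal D_x\subseteq\mathcal Y^n$, put $\varepsilon=\mathbb E\,W_X(\mathcal D_X^c)$. Suppose that a set $\mathcal B$ of ordered pairs of words satisfies
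$$\Pr[(X,X')\in\mathcal B]\le\frac{2\alpha}M,\qquad \mathbb E\big[\mathbf 1((X,X')\notin\mathcal B)\,W_X(\mathcal D_X\cap\mathcal F_{X,X'})\big]\le\frac{2\alpha\varepsilon}M.\tag{8}$$
Then some $(n,M)$ code with words in the support of $P$ has $P_e(\mathcal C)\le\frac{1+4\alpha}{1-8\alpha}\,\varepsilon$.

### B. A Reverse Bound for Arbitrary Channels

**Theorem 2.** Consider any finite-input channel and any $\theta\ge1$. For all $n$, $M$, $P$ and $0<\alpha<1/8$, some $(n,M)$ code with words in the support of $P$ satisfies
$$P_e(\mathcal C)\le\frac{1+4\alpha}{1-8\alpha}\Pr\Big[\hat\jmath^{(\theta)}\le\log\frac M\alpha\Big].\tag{9}$$
Consequently,
$$E^*(R)\le\hat E^{(\theta)}(R)\le E^*(R^-).\tag{10}$$
This remains true if the supremum defining $\hat E^{(\theta)}$ is taken over all input sequences.

*Proof.* Set $\Gamma=M/\alpha$ and $\mathcal D_x=\{y:w_x(y)>0,\ \hat\jmath^{(\theta)}(x;y)>\log\Gamma\}$. Let
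$$q(x,x')=\frac{W_x(\mathcal D_x\cap\mathcal F_{x,x'})}{\mu(x,x')},$$
with $q=0$ when $\mu=0$. For each $x$ in the support of $P$,
$$\sum_{x'}P(x')q(x,x')\le\int_{\mathcal D_x}w_x\,e^{-\hat\jmath^{(\theta)}}\le\frac1\Gamma.\tag{11}$$
Let $\mathcal B=\{q\ge1/2\}$. Markov's inequality gives the first condition in (8).

For a pair outside $\mathcal B$, at least half of the $W_x$-mass of $\mathcal F_{x,x'}$ lies outside $\mathcal D_x$. Hence $\mu(x,x')\le2W_x(\mathcal D_x^c)$, and
$$W_x(\mathcal D_x\cap\mathcal F_{x,x'})\le2W_x(\mathcal D_x^c)\,q(x,x').$$
Averaging with (11) gives the second condition in (8). Lemma 1 now proves (9).

Fix any input sequence and $0<R'<R''<R$. Apply (9) with $M=\lceil e^{nR''}\rceil$ and $\alpha=1/16$. For large $n$ we obtain codes with $P_e(\mathcal C_n)\le\frac52\Pr[\hat\jmath^{(\theta)}\le nR]$. So the exponent of this probability is at most $E^*(R')$. Letting $R'\uparrow R$ and using (7) proves (10). ∎

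Shannon's bound [13] reads $P_e(\mathcal C)\le\Pr[j^{(1)}\le\log(M/\alpha)]+\alpha$. Making its additive term exponentially small costs a positive rate. In (9), as in (6), the slack is multiplicative and costs no rate.

### C. The Uncorrected Bound for Memoryless Channels

Now let $w_x(y)=\prod_iw_{x_i}(y_i)$. For letters $a,b\in\mathcal X$, let
$$\mathcal S_{ab}\triangleq\{z\in\mathcal Y:w_a(z)w_b(z)>0\},\qquad \ell_{ab}\triangleq\log(w_b/w_a)\ \text{ on }\mathcal S_{ab}.$$
Call $(a,b)$ *confusable* if $\mathcal S_{ab}$ has positive measure. This includes the case $a=b$. For such pairs, define
$$Z_s(a,b)\triangleq\int_{\mathcal S_{ab}}w_a^{1-s}w_b^s\in(0,\infty],\qquad \bar\ell(a,b)\triangleq\frac1{Z_{1/2}(a,b)}\int_{\mathcal S_{ab}}\sqrt{w_aw_b}\;\ell_{ab}.$$
The last integral converges absolutely, because $\sqrt{uv}\,|\log(u/v)|\le|u-v|$. Also $\bar\ell(b,a)=-\bar\ell(a,b)$, and $Z_{1/2}(a,b)\le1$ with equality only if $W_a=W_b$.

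**Definition 3.** The *rate shift* at tilt $\theta\ge1$ is
$$\kappa_\theta\triangleq\min_{t\ge0}\ \max_{(a,b)\text{ confusable}}\big[t\,\bar\ell(a,b)-\log Z_\theta(a,b)\big].\tag{12}$$
A confusable pair is an *erasure pair* if $W_a\ne W_b$ and $\ell_{ab}$ is almost everywhere constant on $\mathcal S_{ab}$.

The maximum in (12) is piecewise linear in $t$, and it is nonnegative because of the pairs $a=b$. So the minimum is attained and $0\le\kappa_\theta<\infty$. Erasure pairs are a pairwise analogue of the singular channels of [2].

**Proposition 1.**

1. If $Z_\theta(a,b)\ge1$ for all confusable pairs, then $\kappa_\theta=0$. In particular, $\kappa_1=0$ when the laws $W_a$ are mutually absolutely continuous.
2. If there is no erasure pair, then $\kappa_\theta=0$ for all sufficiently large $\theta$.
3. If there is an erasure pair, then $\kappa_\theta>0$ for every $\theta$.

*Proof.* For 1), take $t=0$. For 2), take $t=\theta-\frac12$, so that
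$$Z_\theta(a,b)\,e^{-t\bar\ell(a,b)}=\int_{\mathcal S_{ab}}\sqrt{w_aw_b}\;e^{t(\ell_{ab}-\bar\ell(a,b))}.$$
This equals $1$ if $W_a=W_b$. Otherwise $\ell_{ab}$ exceeds its mean on a set of positive measure, and the integral tends to infinity with $t$.

For 3), an erasure pair satisfies $Z_\theta(a,b)Z_\theta(b,a)=Z_{1/2}(a,b)^2<1$. Now average the terms $(a,b)$ and $(b,a)$ in (12). ∎

**Theorem 3.** Consider a finite-input memoryless channel, and fix $\sigma\ge1$ and $\delta>0$. There is a constant $K$, depending only on the channel, $\sigma$ and $\delta$, with the following property. For all $\theta\ge\sigma$, $n$, $M$, $P$ and $0<\alpha<1/8$, some $(n,M)$ code with words in the support of $P$ satisfies
$$P_e(\mathcal C)\le\frac{1+4\alpha}{1-8\alpha}\Pr\Big[j^{(\theta)}\le\log\frac{KnM}\alpha+n(\kappa_\sigma+\delta)\Big].\tag{13}$$
For a DMC one may take $\delta=0$. Consequently, for $\theta\ge\sigma$ and $R>\kappa_\sigma$,
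$$E^*(R)\le E^{(\theta)}_{\rm PV}(R)\le E^*\big((R-\kappa_\sigma)^-\big).\tag{14}$$
The same bounds hold for $\bar E_{\rm PV}(R)$, and also when the suprema are taken over all input sequences.

The proof considers the set of outputs on which two given words both pass the threshold. We change the output one coordinate at a time, as in standard proofs of the Efron–Stein inequality [7] and of edge-isoperimetric inequalities. This bounds the mass of the set by the mass of its boundary, except for a few pairs of words that can be expurgated. For an earlier use of isoperimetry on decoding regions, see [15].

*Proof.*

*Step 1: Truncation.* Let $t$ attain the minimum defining $\kappa_\sigma$, and put $\lambda=\kappa_\sigma+\delta$. Let $\mathcal T_{ab}=\{z\in\mathcal S_{ab}:|\ell_{ab}(z)|\le T\}$. Define $Z_s^T$ and $\bar\ell^T$ as before, with $\mathcal T_{ab}$ in place of $\mathcal S_{ab}$. The function $\bar\ell^T$ is again antisymmetric.

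By monotone and dominated convergence, we can fix $T<\infty$ such that every confusable pair satisfies
$$Z^T_{1/2}(a,b)\ge e^{-\delta}Z_{1/2}(a,b),\qquad \log Z^T_\sigma(a,b)\ge t\,\bar\ell^T(a,b)-\lambda.\tag{15}$$
For a DMC, $\mathcal T_{ab}=\mathcal S_{ab}$ when $T$ is large, so (15) holds with $\delta=0$. Put
$$\rho=\min_{(a,b)\text{ confusable}}Z^T_{1/2}(a,b),\qquad K_0=\frac{e^{4\sigma T}}\rho\ge1,\qquad K=4K_0,\qquad \Gamma=\frac{KnMe^{n\lambda}}\alpha.$$

*Step 2: Two averages.* All input words below lie in the support of $P$. Let $h_x(y)=e^{j^{(\theta)}(x;y)}/\Gamma$ if $w_x(y)>0$, and $h_x(y)=0$ otherwise. Let $\mathcal D_x=\{h_x>1\}$. Then $\varepsilon=\mathbb E\,W_X(\mathcal D_X^c)$ is the probability in (13).

Write $y^{i\to z}$ for $y$ with its $i$th letter replaced by $z$. Define
$$\Psi(x,x')=\int w_xh_{x'},\qquad \Phi(x,x')=\sum_{i=1}^n\iint w_x(y)\,h_{x'}(y)\,w_{x_i}(z)\,\mathbf 1(y^{i\to z}\notin\mathcal D_x)\,dy\,dz.$$
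By Definition 2, $\sum_{x'}P(x')h_{x'}(y)\le1/\Gamma$ for every $y$. Moreover, resampling the $i$th letter from $W_{x_i}$ preserves the law $W_x$. For independent $X,X'$ with law $P$, it follows that
$$\mathbb E\,\Psi(X,X')\le\frac1\Gamma,\qquad \mathbb E\,\Phi(X,X')\le\frac{n\varepsilon}\Gamma.\tag{16}$$

Let $\mathcal B$ be the set of pairs with $\max\{\Psi(x,x'),\Psi(x',x)\}\ge\frac12e^{-n\lambda}$. Its probability is at most $4e^{n\lambda}/\Gamma\le\alpha/M$. So the first condition in (8) holds.

Fix $(x,x')\notin\mathcal B$, and put $\mathcal A=\mathcal D_x\cap\mathcal D_{x'}$ and $\Phi^*=\Phi(x,x')+\Phi(x',x)$. Steps 3 and 4 show that
$$\int_{\mathcal A}\sqrt{w_xw_{x'}}\le4K_0\,e^{n\delta}\,\Phi^*.\tag{17}$$
We may assume that every pair $(x_i,x_i')$ is confusable, since otherwise $\mathcal A$ is null.

*Step 3: A boundary inequality.* Put $\mathcal S=\prod_i\mathcal S_{x_ix_i'}$ and $\mathcal T=\prod_i\mathcal T_{x_ix_i'}$. Note that $\mathcal A\subseteq\mathcal S$. On $\mathcal S$, let
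$$r=w_{x'}/w_x,\qquad \nu_s=w_xr^s\quad(1/2\le s\le\sigma).$$
We also write $\nu_s$ for the measure with this density. Let $\pi_s=\prod_i\pi_{s,i}$ be the product probability measure obtained by restricting $\nu_s$ to $\mathcal T$ and normalizing.

On $\mathcal T_{ab}$ we have $w_a^{1-s}w_b^s\le e^{sT}\min\{w_a,w_b\}$. We also have $Z_s^T(a,b)\ge e^{-sT}\rho$. Hence
$$\pi_{s,i}(z)\le\rho^{-1}e^{2\sigma T}\min\{w_{x_i}(z),w_{x_i'}(z)\}.\tag{18}$$
On $\mathcal A$, both $h_x$ and $h_{x'}=r^\theta h_x$ exceed $1$. Thus $h_{x'}\ge\max\{1,r\}^\theta$ and $h_x\ge\max\{1,1/r\}^\theta$ there. Since $s\le\theta$, this gives
$$\nu_s\le w_xh_{x'}\quad\text{and}\quad\nu_{1/2}\le w_{x'}h_x\qquad\text{on }\mathcal A.\tag{19}$$

Let either $\mathcal U=\mathcal T$ and $s\in[1/2,\sigma]$, or $\mathcal U=\mathcal S$ and $s=1/2$. We claim that
$$\nu_s(\mathcal A\cap\mathcal U)\,\pi_s(\mathcal A^c)\le K_0\,\frac{\nu_s(\mathcal U)}{\nu_s(\mathcal T)}\,\Phi^*.\tag{20}$$
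Consider $y\in\mathcal A\cap\mathcal U$ and $z\in\mathcal T_{x_ix_i'}$ such that $y'=y^{i\to z}\notin\mathcal A$. There are two cases.

- If $y'\notin\mathcal D_x$, then (18) and (19) give
$$\nu_s(y)\pi_{s,i}(z)\le K_0\,w_x(y)h_{x'}(y)w_{x_i}(z).$$
- Otherwise $y'\in\mathcal D_x\setminus\mathcal D_{x'}$, which forces $r(y')<1$. If $\mathcal U=\mathcal T$, then $r(y)\le e^{2T}r(y')<e^{2T}$. If $\mathcal U=\mathcal S$, then $s=1/2$. Either way, $\nu_s(y)=r(y)^{s-1/2}\nu_{1/2}(y)\le e^{2\sigma T}\nu_{1/2}(y)$. Now (18) and (19) give
$$\nu_s(y)\pi_{s,i}(z)\le K_0\,w_{x'}(y)h_x(y)w_{x_i'}(z).$$

These two bounds are $K_0$ times the integrands of $\Phi(x,x')$ and $\Phi(x',x)$, respectively. Therefore
$$\sum_i\iint\nu_s(y)\,\pi_{s,i}(z)\,\mathbf 1(y\in\mathcal A\cap\mathcal U,\ y^{i\to z}\notin\mathcal A)\,dy\,dz\le K_0\Phi^*.\tag{21}$$

Draw $U$ from $\nu_s$ restricted to $\mathcal U$ and normalized. Independently, draw $V$ from $\pi_s$. Put $U^{(i)}=(V_1,\ldots,V_i,U_{i+1},\ldots,U_n)$. If $U\in\mathcal A$ and $V\notin\mathcal A$, then $U^{(i-1)}\in\mathcal A$ and $U^{(i)}\notin\mathcal A$ for some $i$.

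The word $U^{(i)}$ arises from $U^{(i-1)}$ by substituting $V_i$, which is independent of $U^{(i-1)}$. The density of $U^{(i-1)}$ is at most $\nu_s\mathbf 1_{\mathcal U}/\nu_s(\mathcal T)$, because the normalizing constant of its $k$th coordinate is at least $Z_s^T(x_k,x_k')$. The union bound and (21) give
$$\frac{\nu_s(\mathcal A\cap\mathcal U)}{\nu_s(\mathcal U)}\,\pi_s(\mathcal A^c)\le\frac{K_0\Phi^*}{\nu_s(\mathcal T)},$$
which is (20).

*Step 4: Choice of $s$.* Both $\mathcal B$ and (17) are symmetric in $x$ and $x'$. We may therefore assume that $\Delta=\sum_i\bar\ell^T(x_i,x_i')\ge0$. By (15),
$$\nu_{1/2}(\mathcal S)\le e^{n\delta}\nu_{1/2}(\mathcal T),\qquad \nu_\sigma(\mathcal T)\ge e^{t\Delta-n\lambda}\ge e^{-n\lambda}.$$
By (19), $\nu_\sigma(\mathcal A)\le\Psi(x,x')<\frac12e^{-n\lambda}$. It follows that $\pi_\sigma(\mathcal A)<1/2$.

If $\pi_{1/2}(\mathcal A)\le1/2$, then (20) with $\mathcal U=\mathcal S$ gives $\nu_{1/2}(\mathcal A)\le2K_0e^{n\delta}\Phi^*$, and (17) holds.

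Suppose instead that $\pi_{1/2}(\mathcal A)>1/2$. Since $\log r$ is bounded on $\mathcal T$, the map $s\mapsto\pi_s(\mathcal A)$ is continuous. It therefore equals $1/2$ at some $s\in(1/2,\sigma)$. For this $s$, (20) with $\mathcal U=\mathcal T$ gives $\nu_s(\mathcal T)\le4K_0\Phi^*$. By Jensen's inequality,
$$\frac{\nu_s(\mathcal T)}{\nu_{1/2}(\mathcal T)}=\int r^{s-1/2}\,d\pi_{1/2}\ge e^{(s-1/2)\Delta}\ge1.$$
Hence $\nu_{1/2}(\mathcal A)\le\nu_{1/2}(\mathcal S)\le e^{n\delta}\nu_s(\mathcal T)\le4K_0e^{n\delta}\Phi^*$. This proves (17).

*Step 5: The code.* On $\mathcal D_x\cap\mathcal F_{x,x'}$ we have $w_{x'}\ge w_x>0$. This set is therefore contained in $\mathcal A$, and its $W_x$-probability is at most the left side of (17). By (16), the second expression in (8) is at most
$$\frac{8K_0e^{n\delta}n\varepsilon}\Gamma\le\frac{2\alpha\varepsilon}M.$$
Lemma 1 yields (13).

For (14), fix any input sequence and $0<R'<R''<R-\kappa_\sigma$. Choose $0<\delta<R-\kappa_\sigma-R''$, $M=\lceil e^{nR''}\rceil$ and $\alpha=1/16$. For large $n$, the best $(n,M)$ code satisfies
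$$P_e(\mathcal C_n)\le\tfrac52\Pr[j^{(\theta)}\le nR]\qquad\text{for all }\theta\ge\sigma.$$
This inequality also passes to the limit $\theta\to\infty$. Take exponents, let $R'\uparrow R$, and use (7). ∎

**Corollary 1.** Consider a finite-input memoryless channel with no erasure pair. There is a finite $\sigma\ge1$ with $\kappa_\sigma=0$, and for any such $\sigma$,
$$E^*(R)=E^{(\theta)}_{\rm PV}(R)=\bar E_{\rm PV}(R)\qquad\text{for all }\theta\ge\sigma$$
at every rate where $E^*$ is left-continuous. If every two inputs are confusable, this holds at all rates. If the transition laws are mutually absolutely continuous, it holds at all rates with $\sigma=1$.

*Proof.* Combine Proposition 1, Theorem 3 and Lemma 2 in Appendix B. ∎

**Observation 1.** The last assertion contains [6, Thm. 4] and removes the need for its limit in $\theta$. More generally, a memoryless channel satisfying the no-ties hypothesis of [6, Cor. 1] has no erasure pair. Indeed, an erasure pair $(a,b)$ makes the codewords $ab$ and $ba$ tie with positive probability. Corollary 1 allows ties, and it allows zeros in the transition law.

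**Observation 2.** For the BSC, Corollary 1 gives $E^{(1)}_{\rm PV}=E^*$. This conflicts with two earlier statements.

First, [6, Sec. IV-D] infers that $E^{(1)}_{\rm PV}$ is loose for the BSC from a plot of a lower bound $F(R,1)$. That bound is a supremum of single-letter expressions $-sR-\log\mathbb E\,e^{-sj^{(1)}}$ with $s>0$. By Jensen's inequality, such an expression is at most the capacity when $s\le1$. It is negative when $s\ge1$, because $\mathbb E\,e^{-j^{(1)}}=1$. Thus $F(R,1)\le\log2$, and the plot in [6, Fig. 4], whose values exceed $2$, cannot be correct.

Second, [10] reports a negative answer to the conjecture for DMCs as part of an analysis of the minimax converse, in which the output distribution is optimized. In [5] this is quoted as saying that the original Poor–Verdú bound is the sphere-packing exponent of every DMC. Corollary 1 shows that this identification fails for the quantity (5), whose output distribution is the one induced by the input.

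### D. Channels for Which Tilting Fails or Must Be Large

We use the zero-rate bound of Shannon, Gallager and Berlekamp [14] in its binary-input form: a DMC with two confusable inputs $a\neq b$ satisfies
$$E^*(R)\le-\tfrac12\log Z_{1/2}(a,b)\qquad\text{for all }R>0.\tag{22}$$

The following result extends the BEC counterexample of [1]. It includes the Z-channel.

**Theorem 4.** Let $(a,b)$ be an erasure pair of a memoryless channel, and restrict the input alphabet to $\{a,b\}$. There is $R_0>0$ such that, for $0<R<R_0$ and all $\theta\ge1$, both $E^{(\theta)}_{\rm PV}(R)$ and $\bar E_{\rm PV}(R)$ strictly exceed $E^*(R)$.

*Proof.* Call the outputs in $\mathcal S_{ab}$ erasures. Almost surely, any other output identifies the input. Put $p_a=W_a(\mathcal S_{ab})$, $p_b=W_b(\mathcal S_{ab})$ and $Z=\sqrt{p_ap_b}$. Then $Z=Z_{1/2}(a,b)\in(0,1)$. The output reduces to a sufficient statistic with at most three values, so (22) gives $E^*(R)\le\frac12\log(1/Z)$.

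Let the input be uniform on the words with exactly $\lfloor n/2\rfloor$ letters $b$. There are at least $2^n/(n+1)$ of them, so this sequence belongs to $\mathcal Q(R)$. Those compatible with the output have the same composition on the erased positions, and hence almost surely the same likelihood.

If $N$ positions are unerased, at most $2^{n-N}$ words are compatible. So for every $\theta$,
$$j^{(\theta)}\ge N\log2-\log(n+1).$$
The event $j^{(\theta)}\le nR$ thus requires $N\le k_n\triangleq\lfloor(nR+\log(n+1))/\log2\rfloor$.

Now $\prod_ip_{x_i}\le Z^{n-1}$, and each factor is at least $Z^2$. A union bound over sets of $n-k_n$ erased positions gives, for large $n$,
$$\Pr[j^{(\theta)}\le nR]\le\binom n{k_n}Z^{\,n-1-2k_n}.$$
Write $u=R/\log2$, and let $H_2$ be the binary entropy function. Both exponents are at least $(1-2u)\log(1/Z)-H_2(u)$. As $R\downarrow0$ this tends to $\log(1/Z)$, twice the upper bound on $E^*$. ∎

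Together with Corollary 1, this gives a dichotomy. *A finite-input memoryless channel has no erasure pair if and only if some finite $\theta$ gives $E^{(\theta)}_{\rm PV}=E^*$, outside a countable set of rates, on every input subalphabet with at least two letters.* For binary-input channels, this is a criterion for the channel itself.

We next show that the condition $\kappa_\sigma=0$ cannot be relaxed uniformly over channels.

**Theorem 5.** For every $\theta_*>1$ and $\eta>0$, there is a DMC with bounded $E^*$ such that:

1. for each $1\le\theta<\theta_*$, $E^{(\theta)}_{\rm PV}(R)=\infty$ at all sufficiently small rates;
2. for each $\theta\ge\theta_*+\eta$, $\kappa_\theta=0$ and $E^{(\theta)}_{\rm PV}=E^*$ at all rates.

*Proof.* Take an integer $k\ge2$ and put $\Lambda=k^{1/\theta_*}\in(1,k)$. The inputs are $1,\ldots,2k$. The outputs are the vectors $z\in\mathbb R^{2k}$ with one entry $\Lambda$, $k$ entries $1$ and $k-1$ entries $0$. Let $w_a(z)=cz_a$. By symmetry, the normalizing constant $c$ does not depend on $a$. Every two inputs are confusable, so $E^*$ is bounded by Lemma 2.

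Under the uniform input on $\mathcal X^n$, $j^{(\theta)}$ is a sum of $n$ terms. Since $z_a\ge1$ whenever $a$ is sent, each term satisfies
$$\log\frac{2k\,z_a^\theta}{\Lambda^\theta+k}\ge R_\theta\triangleq\log\frac{2k}{\Lambda^\theta+k}.$$
If $\theta<\theta_*$, then $R_\theta>0$, and $\Pr[j^{(\theta)}\le nR]=0$ for $R<R_\theta$. This proves 1).

Let $a\ne b$. Given input $a$, we have $z_a=1$ with probability $k/(k+\Lambda)\ge1/2$. Conditionally on this event, $z_b$ is a uniformly chosen one of the other $2k-1$ entries. Hence
$$Z_\theta(a,b)\ge\frac k{k+\Lambda}\cdot\frac{\Lambda^\theta+k-1}{2k-1}.\tag{23}$$
This is at least $1$ when $\Lambda^\theta\ge3k$, that is, when $\theta\ge\theta_*(1+\log3/\log k)$. For large $k$, Proposition 1 and Corollary 1 give 2). ∎

**Observation 3.** The same channels show that the size of the shift is sharp. Fix $1\le\theta<\theta_*$ and let $k\to\infty$. Then $R_\theta\to\log2$, while (23) gives $\limsup_k\kappa_\theta\le\log2$. Since $E^{(\theta)}_{\rm PV}$ is infinite below $R_\theta$ and $E^*$ is finite, the shift in (14) cannot be multiplied by any universal constant smaller than $1$.

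## V. Conclusion

A pairwise-error correction turns the tilted Poor–Verdú bound into a two-sided estimate of the optimal error probability of any finite-input channel. For memoryless channels without erasure pairs, a finite tilt recovers the reliability function with no correction, apart from possible jump points. The erasure-pair condition is necessary if exactness is required on every input subalphabet.

Our formulas are multi-letter and do not evaluate $E^*$ at low rates. Also, the threshold obtained from (12) is sharp over the class of DMCs, but we do not claim that it is the smallest exact tilt for each individual channel. Determining that tilt remains open.

## Appendix A

*Proof of Lemma 1.* Draw $N=2M$ independent words $X_1,\ldots,X_N$ from $P$. Call an index $m$ *clean* if $(X_m,X_{m'})\notin\mathcal B$ for all $m'\ne m$. Let $V$ count the indices that are not clean. By (8), $\mathbb EV\le4\alpha N$. Define
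$$e_m=W_{X_m}(\mathcal D_{X_m}^c)+\sum_{m'\ne m}\mathbf 1((X_m,X_{m'})\notin\mathcal B)\,W_{X_m}(\mathcal D_{X_m}\cap\mathcal F_{X_m,X_{m'}}),$$
and let $S=\sum_me_m$. By (8), $\mathbb ES\le N(1+4\alpha)\varepsilon$.

In any subcode, decode to a top-ranked word. An error on message $m$ requires $y\in\mathcal F_{X_m,X_{m'}}$ for some $m'\ne m$. Repeated words are covered, since $\mathcal F_{x,x}=\mathcal Y^n$. A clean message $m$ therefore has error probability at most $e_m$.

Let $J=(N-V)\mathbf 1(V\le M)$. Then $J\ge N-2V$, so $\mathbb EJ\ge N(1-8\alpha)>0$. Since $S\ge0$, some realization has $J>0$ and
$$\frac SJ\le\frac{\mathbb ES}{\mathbb EJ}\le\frac{1+4\alpha}{1-8\alpha}\,\varepsilon.$$
This realization has $J\ge M$ clean indices. Keep the $M$ clean indices with the smallest $e_m$. Their average error probability is at most $S/J$. ∎

## Appendix B

**Lemma 2.** If every two inputs of a finite-input memoryless channel are confusable, then $E^*$ is bounded and left-continuous at positive rates.

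*Proof.* Put $\omega=\min_{a,b}\int\min\{w_a,w_b\}>0$. Let $\mathcal C'$ be obtained from an $(n+k,M)$ code $\mathcal C$ by deleting the last $k$ letters of every word. We claim that
$$P_e(\mathcal C)\ge\omega^kP_e(\mathcal C').\tag{24}$$
Write the likelihood of message $m$ as $p_m=u_m(y)v_m(z)$, with $y\in\mathcal Y^n$ and $z\in\mathcal Y^k$. Let $g=g(y)$ maximize $u_m(y)$. Then
$$\sum_mp_m-\max_mp_m\ge\sum_{m\ne g}\min\{p_m,p_g\}\ge\sum_{m\ne g}u_m(y)\min\{v_m(z),v_g(z)\}.$$
Since $\int\min\{v_m,v_g\}\ge\omega^k$, integration and (4) give (24).

Deleting all letters gives $P_e(\mathcal C)\ge\omega^k(1-1/M)$ for a code of length $k$. Hence $E^*\le\log(1/\omega)$.

Now fix $\gamma>0$ and take a code sequence whose rates have limit inferior above $R/(1+\gamma)$. For each $n$, cut its member of length $n+\lceil\gamma n\rceil$ down to length $n$. The new rates have limit inferior above $R$, so (24) gives
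$$E^*(R)\ge E^*\big(R/(1+\gamma)\big)-\gamma\log(1/\omega).$$
Letting $\gamma\downarrow0$ yields $E^*(R)\ge E^*(R^-)$. The opposite inequality follows from monotonicity. ∎
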